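# Orgulity without Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belot has objected that Bayesians must be certain of long-run success even where failure is topologically typical. Prominent replies blame countable additivity or the precision of credences. For an agent who regards each event as exactly as likely as its images under all permutations of the trials, the certainty depends on neither. Consider any Borel action of the full permutation group of the natural numbers on a standard Borel space. If no invariant countably additive probability makes one Borel event likelier than another, then the judgment that the first is no likelier than the second follows from symmetry and de Finetti's axioms for comparative probability. No totality, continuity, or Archimedean axiom is needed. Every such comparison is also witnessed, once two spare copies of the space are added, by a dissection into a bounded number of Borel pieces.

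## 1. Introduction.

A coin is to be tossed forever, and a forecaster will follow Laplace's rule of succession. Say that she *fails* unless her forecasts converge to the limiting frequency of heads. In the sense of Baire category she fails on typical sequences, since these have no limiting frequency. How seriously may she take that prospect? Roughly, matters stand as follows.

a) If her credences are countably additive, she must give failure probability zero.

b) If they are finitely additive, and symmetric only under reorderings of finitely many tosses, she may give it probability one.

c) If they are symmetric under all reorderings, she must regard failure as no likelier than a contradiction. This holds even if her confidence is merely comparative, leaves many events uncompared, and draws infinitesimal distinctions.

d) Nothing in c is special to coins or to probability zero. For sequences, arrays, graphs, and countable structures of any kind, full symmetry commits her to every comparison of Borel events on which the symmetric countably additive probabilities agree.

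Item a illustrates what Belot (2013) calls orgulity. Item b illustrates the best-known reply, that orgulity is an artifact of a dispensable axiom (Elga 2016; see also Juhl and Kelly 1994; Cisewski et al. 2018). Weatherson (2015) would dispense with precision instead. Behind this debate lies a general question: how much of the infinitary theory of probability is forced on someone who accepts only finitary principles of confidence? Items c and d answer it for fully symmetric agents.

Section 2 states the theorem, and section 3 reviews earlier work and the results to be used. Sections 4 and 5 treat events of probability zero, and section 6 treats arbitrary comparisons. Section 7 returns to Belot's objection.

## 2. Likelier!

Let $\Sigma$ be the group of all permutations of $\mathbb N=\{1,2,\dots\}$, with the topology of pointwise convergence. A *$\Sigma$-space* is a standard Borel space $X$ with a Borel action of $\Sigma$. Examples are the sequences of outcomes from a standard Borel space, the real arrays indexed by $\mathbb N^2$, and the graphs with vertex set $\mathbb N$.

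An *event* is a Borel subset of $X$. A *chance law* is a $\Sigma$-invariant, countably additive probability on the events. An event is *null* if every chance law gives it probability zero. For binary sequences, de Finetti's theorem says that the chance laws are the mixtures of the laws of independent tosses with a fixed bias.

*Rankings.* A *symmetric ranking* is a relation $\lesssim$ on events, read "is no likelier than," with these properties.

> R1. The relation is transitive.
>
> R2. $\emptyset\lesssim A$ for every $A$.
>
> R3. If $C$ is disjoint from $A\cup B$, then $A\lesssim B$ if and only if $A\cup C\lesssim B\cup C$.
>
> R4. $A\lesssim gA$ for every $A$ and every $g\in\Sigma$.

The first three are among de Finetti's (1937) axioms. Write $A\approx B$ when the relation holds both ways, so that $A\approx gA$. An invariant finitely additive probability yields a symmetric ranking, whether its values are real or lie in some other ordered field. So does any set of such probabilities, if we keep the comparisons on which its members agree.

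*Rearrangements.* Write $A\oplus B\oplus C$ for $(A\times\{1\})\cup(B\times\{2\})\cup(C\times\{3\})$, and similarly for fewer terms. A *rearrangement* is a Borel injection between such sets that moves the first coordinate of each point by one of finitely many members of $\Sigma$. It may change the second coordinate freely. Say that $Y$ *fits into* $Z$ if some rearrangement maps all of $Y$ into $Z$. Thus $Y$ can be cut into finitely many Borel pieces that, after being moved by permutations, lie in $Z$ without overlap.

> **Theorem.** Let $A$ and $B$ be events in a $\Sigma$-space $X$. The following are equivalent.
>
> I. $\theta(A)\le\theta(B)$ for every chance law $\theta$.
>
> II. $A\lesssim B$ in every symmetric ranking.
>
> III. $A\oplus X\oplus X$ fits into $B\oplus X\oplus X$.
>
> Moreover, one finite set $S\subset\Sigma$, independent of $X$, $A$, and $B$, supplies all the permutations needed in III, and I implies $A\lesssim B$ even if R4 is assumed only for $g\in S$.

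Clearly each of II and III implies I. The work lies in the converses, for which we will need some elementary rules.

**1.** *In a symmetric ranking:*

- *(Inclusion) If $U\subset V$, then $U\lesssim V$.*
- *(Complement) If $U,V\subset T$ and $U\lesssim V$, then $T\setminus V\lesssim T\setminus U$.*
- *(Sum) If $U_1\cap U_2=V_1\cap V_2=\emptyset$ and $U_i\lesssim V_i$ for $i=1,2$, then $U_1\cup U_2\lesssim V_1\cup V_2$.*
- *(Rearrangement) If a rearrangement maps the event $U$ onto the event $V$, then $U\approx V$.*

Inclusion follows from R2 and R3. In the complement rule, both comparisons are equivalent by R3 to $U\setminus V\lesssim V\setminus U$. For the sum rule, R3 gives
$$U_1\cup(U_2\setminus V_1)\ \lesssim\ V_1\cup U_2\ \lesssim\ V_2\cup(V_1\setminus U_2),$$
and we add $U_2\cap V_1$ to both ends. The last rule follows from the sum rule and R4. ∎

*Remark 1.* The spare copies in III cannot both be omitted. Let $B$ be the set of binary sequences that have a limiting frequency, and let $A=X$. Then I holds, but $A$ does not fit into $B$, because $B$ is meagre.

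*Remark 2.* Take $A=X$ and $B=\emptyset$. We learn that a $\Sigma$-space carries a chance law if and only if it carries a nontrivial symmetric ranking, one in which $X\lesssim\emptyset$ fails. If it carries neither, three copies of it fit into two.

## 3. Old News.

De Finetti's axioms are weak. Even for total rankings on finite spaces they do not guarantee a numerical representation (Kraft, Pratt, and Seidenberg 1959). Countable additivity is usually obtained by adding a continuity axiom (Villegas 1964). Work on convergence to the truth under finite additivity has likewise concentrated on fragments of continuity (see Khan, Pedersen, and Stinchcombe 2026). The nearest philosophical precedent for item c is Williamson's (2007) argument, from shift symmetry, that an infinite run of heads is no likelier than a contradiction.

The mathematical precedents concern dissections. The existence of an invariant probability for a Borel action of a Polish group can be characterized using *countably* many Borel pieces (Becker and Kechris 1996, chap. 4, building on work of Nadkarni). That is no help to an agent without countable additivity. Dissections into finitely many pieces are known for pieces with the Baire property (Dougherty and Foreman 1994) and for measurable pieces (Grabowski, Máthé, and Pikhurko 2016). These are Borel only after a meagre set or a set of measure zero has been discarded, and the right to discard such a set is what Belot disputes.

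Closest in spirit is Slutsky's (2026) solution of the Borel Ruziewicz problem: on a sphere of dimension at least two, normalized Lebesgue measure is the only rotation-invariant finitely additive probability on the Borel sets. Our group is not even locally compact, its action is arbitrary, and our rankings need have no numerical representation.

Besides textbook facts, I use four results. Let $\Omega$ be the space of structures on $\mathbb N$ for a language with countably infinitely many relation symbols of each positive arity. It is a Cantor space on which $\Sigma$ acts continuously by relabeling.

> (A) Every $\Sigma$-space is Borel isomorphic, equivariantly, to an invariant Borel subset of $\Omega$. (Becker and Kechris 1996, sec. 2.7)

> (B) There is a finitely generated group $\Lambda$ with Kazhdan's property (T) that has the alternating group $\mathrm{Alt}(n)$ as a quotient for infinitely many $n$. (Caprace and Kassabov 2023, theorems 1.1 and 1.2)

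> (C) The topological group $\Sigma$ has a finite Kazhdan set. (Evans and Tsankov 2016)

> (D) A Borel graph of bounded degree has a Borel maximal independent set (Kechris, Solecki, and Todorcevic 1999). It also has a sequence of Borel matchings, starting from the empty one, of which the $t$th has no augmenting path of length at most $2t-1$ and arises from its predecessor by successively flipping Borel families of disjoint augmenting paths of at most that length. (Elek and Lippner 2010; see Grabowski, Máthé, and Pikhurko 2016, sec. 2)

Property (T) enters as follows. Each of $\Lambda$ and $\Sigma$ contains a finite list of elements, including the identity and symmetric under inversion, whose average $T$ has norm at most $1/20$ in every continuous unitary representation without nonzero invariant vectors. (Take a high power of a lazy symmetric average over a Kazhdan set.) Fix such lists $s_1,\dots,s_d$ in $\Lambda$ and $u_1,\dots,u_e$ in $\Sigma$. If the group preserves a probability $\theta$ and fixes only constants in $L^2(\theta)$, then for all measurable $Y$ and $Z$,
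$$\bigl|\langle T^n1_Y,1_Z\rangle-\theta(Y)\theta(Z)\bigr|\le 20^{-n}\sqrt{\theta(Y)\theta(Z)}.\tag{1}$$

By (A) we assume henceforth that $X\subset\Omega$. Null events of $X$ are then null in $\Omega$. The chance laws on $\Omega$ form a compact convex set, whose extreme points are called *ergodic*. Each ergodic law gives $X$ probability zero or one. By Choquet's theorem, an event is null if all ergodic laws give it probability zero.

Inequality (1) applies to every ergodic law. The representation on $L^2(\theta)$ is continuous because clopen sets have open stabilizers, and a nonconstant invariant function would contradict extremality.

## 4. Two Shuffles.

We will construct two compact subgroups of $\Sigma$ such that every null event splits into two parts, one small in every orbit of the first group and the other small in every orbit of the second. Two preliminaries come first.

**2.** *For each event $E\subset\Omega$ and each $\varepsilon>0$, there are clopen sets $K_1(m)\subset K_2(m)\subset\cdots$, depending in a Borel way on the probability measure $m$ on $\Omega$, whose union contains $E$ and exceeds it by a set of $m$-measure at most $\varepsilon$.*

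Clopen sets have this property, so it suffices to show that countable unions and intersections preserve it. Given $E_1,E_2,\dots$, choose sets $K^n_k(m)$ for $E_n$ with tolerance $\varepsilon2^{-n-1}$. For the union, use $\bigcup_{n\le k}K^n_k(m)$. For the intersection $E$, use $\bigcap_{n\le p}K^n_k(m)$, where $p=p(m)$ is least such that $m(\bigcap_{n\le p}E_n\setminus E)\le\varepsilon/2$. ∎

A *tuple* will always have distinct entries. Write $J^{(r)}$ for the set of $r$-tuples from $J$, and $ab$ for the concatenation of $a$ and $b$.

**3.** *For each $r$ and $\varepsilon>0$ there is an $n$ with the following property. Let $J$ be finite, and let $\varphi_1\le\varphi_2\le\cdots$ map $J^{(r)}$ to $[0,1]$. Let $\beta$ and $\beta'$ be distributions on $J^{(r)}$ under which no coordinate takes any value with probability above $1/n$. If $h$ is uniform in $\mathrm{Alt}(J)$, then with probability at least $1-\varepsilon$,*
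$$\sup_k\Bigl|\sum_b\beta(b)\varphi_k(hb)-\sum_b\beta'(b)\varphi_k(hb)\Bigr|\le\varepsilon.$$

We may assume $r\ge1$ and $n\ge2r+2$. Then $\#J\ge n$, and $\mathrm{Alt}(J)$ is transitive on $2r$-tuples. For a single $\varphi$, the mean of $Z=\sum_b\beta(b)\varphi(hb)$ is the uniform average $\bar\varphi$.

Two independent draws $b,b'$ from $\beta$ share an entry with probability at most $r^2/n$. If they share none, $(hb,hb')$ is distributed as a pair of independent uniform tuples conditioned on being disjoint, a condition that fails with probability at most $r^2/n$. Hence $\operatorname{Var}Z\le2r^2/n$.

Now put $\eta=\varepsilon/4$, and group the $\varphi_k$ by the interval $[p\eta,(p+1)\eta)$ containing $\bar\varphi_k$. Each group lies between its first member and its pointwise supremum, whose averages differ by at most $\eta$. There are at most $2(1+1/\eta)$ of these bounding functions. For large $n$, Chebyshev's inequality shows that with probability at least $1-\varepsilon$ each of them has its $Z$ within $\eta$ of its mean, for both $\beta$ and $\beta'$. Both sums in the statement are then within $2\eta$ of $\bar\varphi_k$ for every $k$. ∎

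*The Blocks.* Put $\delta=10^{-5}$, $\varepsilon_i=\delta4^{-i}$, and $\gamma_j=\sum_{i\ge j}\varepsilon_i$, so that $\sum_{j\ge1}\gamma_j<\delta/2$. We cut $\mathbb N$ into consecutive intervals $I_1,I_2,\dots$ of lengths $n_1,n_2,\dots$. Write
$$\ell_i=n_1+\dots+n_i,\qquad \ell_0=0,\qquad J_i=I_i\cup I_{i+1}.$$
Let $q_i$ be $3i(\ell_{i-1}+1)$ times the number of tuples, including the empty one, from $\{1,\dots,\ell_{i-1}\}$. Choose the $n_i\ge\ell_{i-1}+i+5$ recursively so that:

- claim 3 holds with $n=n_i$ and $\varepsilon=\varepsilon_i/q_i$ for all $r\le\ell_{i-1}+i$;
- $n_i^2/n_{i+1}\le\varepsilon_i$;
- $\mathrm{Alt}(J_i)$ is a quotient of $\Lambda$.

For $c\in\{0,1\}$, the blocks $J_i$ with $i\equiv c\pmod 2$ are disjoint. Our compact groups are
$$G_c=\prod_{i\equiv c}\mathrm{Alt}(J_i)\subset\Sigma.$$
Let $m^c_x$ be the distribution of $gx$, or equivalently of $g^{-1}x$, when $g$ is Haar distributed in $G_c$. Call an event $E$ *$c$-thin* if $m^c_x(E)\le1/100$ for every $x\in\Omega$.

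**4.** *Every null event $F\subset\Omega$ is the disjoint union of a $0$-thin event and a $1$-thin event.*

The plan is to read conditional chances off the frequencies in a single structure. Along any well-behaved member of $F$, the conditional chance of a small neighborhood of $F$ climbs from nearly zero to one. Either the even or the odd steps account for much of that climb, and the corresponding shuffle makes this unlikely.

*Frequencies.* List the clopen sets as $C_1,C_2,\dots$, allowing repetitions, so that membership in $C_p$ depends only on the individuals $1,\dots,p$. Let $C=C_p$, and let $a$ be a tuple of length at least $p$. Put $C(x,a)=1_C(g^{-1}x)$, where $g$ is any permutation sending $1,\dots,p$ to the first $p$ entries of $a$. Then $C(gx,ga)=C(x,a)$ for all $g\in\Sigma$.

For any tuple $a$ and any large finite set $I$ disjoint from it, put
$$C(x,a\mid I)=\operatorname*{av}_{b\in I^{(p)}}C(x,ab),$$
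where av is the uniform average. Using longer tuples $b$ gives the same value. Define
$$\theta^c_{x,a}(C)=\lim_{i\to\infty,\ i\equiv c}C(x,a\mid J_i),$$
provided the limit exists for every clopen $C$. This function is additive on clopen sets, so by compactness it extends to a Borel probability. If some limit does not exist, let $\theta^c_{x,a}$ be the point mass at the structure with all relations empty.

Three facts follow from the definition. The map $x\mapsto\theta^c_{x,a}$ is Borel. Since $G_c$ preserves the relevant blocks, $\theta^c_{gx,ga}=\theta^c_{x,a}$ for $g\in G_c$. And $\theta^c_{x,\emptyset}$ is a chance law on $\Omega$, since reordering the entries of a uniform tuple leaves it uniform.

Apply claim 2 to $F$ with tolerance $\delta$, and set
$$f^c_k(x,a)=\theta^c_{x,a}\bigl(K_k(\theta^c_{x,\emptyset})\bigr),\qquad f^c=\sup_kf^c_k.$$
The functions $f^c_k$ are Borel, increase with $k$, and satisfy $f^c_k(gx,ga)=f^c_k(x,a)$ for $g\in G_c$. Because $F$ is null,
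$$f^c(x,\emptyset)\le\delta.\tag{2}$$

*Regular Structures.* Let $i\equiv c$. Call $x$ *regular at $i$* if the following hold for every tuple $a$ from $\{1,\dots,\ell_{i-1}\}$, every $r$ with $0\le r\le\ell_{i-1}$, and every $C\in\{C_1,\dots,C_i\}$:
$$\bigl|C(x,a\mid I_i)-C(x,a\mid I_{i+1})\bigr|\le\varepsilon_i,\tag{3}$$
$$\Bigl|\operatorname*{av}_{b\in I_i^{(r)}}C(x,ab\mid I_{i+1})-C(x,a\mid I_{i+1})\Bigr|\le\varepsilon_i,\tag{4}$$
$$\sup_k\Bigl|\operatorname*{av}_{b\in I_i^{(r)}}f^c_k(x,ab)-\operatorname*{av}_{b\in I_{i+1}^{(r)}}f^c_k(x,ab)\Bigr|\le\varepsilon_i.\tag{5}$$

Fix any $x$, and let $g=(h_j)_{j\equiv c}$ be Haar distributed in $G_c$. For $b$ from $J_i$, evaluating $C$ or $f^c_k$ at $(g^{-1}x,ab)$ amounts to evaluating it at $(x,(ga)(h_ib))$. The tuple $ga$ is determined by the $h_j$ with $j<i$. Condition on these.

Each of the at most $q_i$ requirements on $g^{-1}x$ is now an instance of claim 3, with $J=J_i$ and $h=h_i$. In (4), for example, $\beta$ draws $r$ entries from $I_i$ and then $i$ from $I_{i+1}$, while $\beta'$ draws all $r+i$ from $I_{i+1}$. Therefore
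$$m^c_x\{y:y\text{ is not regular at }i\}\le\varepsilon_i.\tag{6}$$

Suppose next that $x$ is regular at every $i$. By (3), $C(x,a\mid I_i)$ converges for all $C$ and $a$. Since $n_i/n_{i+1}\to0$, the sequence $C(x,a\mid J_i)$ has the same limit. So $\theta^0_{x,a}=\theta^1_{x,a}$, and for this $x$ we may drop the superscripts.

Fix $a$, $r$, and $C$, and let $i$ be large. Summing (3) over the stages after $i$ gives
$$|C(x,ab\mid I_{i+1})-\theta_{x,ab}(C)|\le\gamma_{i+1}\qquad\text{for all }b\in I_i^{(r)}.$$
With (4), this shows that $\operatorname{av}_{b\in I_i^{(r)}}\theta_{x,ab}(C)\to\theta_{x,a}(C)$. Taking $C=K_k(\theta_{x,\emptyset})$, we find that for each $k$,
$$\lim_{i\to\infty}\operatorname*{av}_{b\in I_i^{(r)}}f_k(x,ab)=f_k(x,a).$$

Let $a_j=(1,\dots,\ell_j)$, and take $a=a_{j-1}$ and $r=n_j$. Summing (5) over $i\ge j+1$ and then letting $k\to\infty$ yields
$$\operatorname*{av}_{b\in I_{j+1}^{(n_j)}}f(x,a_{j-1}b)\le f(x,a_{j-1})+\gamma_{j+1}.$$
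A uniform $n_j$-tuple from $J_j$ meets $I_j$ with probability at most $n_j^2/n_{j+1}\le\varepsilon_j$. Hence
$$\operatorname*{av}_{b\in J_j^{(n_j)}}f(x,a_{j-1}b)\le f(x,a_{j-1})+\gamma_j.\tag{7}$$

*Two Martingales.* For arbitrary $x$ and $j\equiv c$, define
$$\rho_j(x)=\frac{\delta+f^c(x,a_j)}{\delta+\operatorname{av}_{b\in J_j^{(n_j)}}f^c(x,a_{j-1}b)},\qquad \pi^c_t(x)=\prod_{j\le t,\ j\equiv c}\rho_j(x).$$
Again let $g=(h_j)$ be Haar distributed in $G_c$. By equivariance, the denominator of $\rho_j(g^{-1}x)$ depends only on the factors before $h_j$. The numerator is $\delta+f^c(x,(ga_{j-1})b)$, where $b$ is the image under $h_j$ of the list of members of $I_j$. This $b$ is uniform in $J_j^{(n_j)}$ and independent of the earlier factors.

Thus $\pi^c_t(g^{-1}x)$ is a nonnegative martingale with mean one. By Ville's maximal inequality, it ever reaches $1/(2\sqrt\delta)$ with probability at most $2\sqrt\delta$.

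Let $E_c$ consist of those $x$ that are irregular at some $i\equiv c$ or have $\pi^c_t(x)\ge1/(2\sqrt\delta)$ for some $t$. By (6), we have $m^c_x(E_c)\le\delta+2\sqrt\delta<1/100$ for every $x$. It remains to show that $F\subset E_0\cup E_1$.

Let $x\in F$ be regular at every $i$. It belongs to one of the clopen sets $K_k(\theta_{x,\emptyset})$, so $f(x,a_t)=1$ for large $t$. For such $t$, (7) and (2) give
$$\pi^0_t(x)\,\pi^1_t(x)\ \ge\ \prod_{j\le t}\frac{\delta+f(x,a_j)}{(\delta+f(x,a_{j-1}))(1+\gamma_j/\delta)}\ \ge\ \frac{e^{-1/2}}{2\delta}\ >\ \frac1{4\delta}.$$
One of the two factors exceeds $1/(2\sqrt\delta)$. So $F\cap E_0$ and $F\setminus E_0$ are the required parts. ∎

## 5. Three into Two.

We next make three disjoint copies of a thin event. No point may be left out, so we match ever larger finite approximations, never revising a completed stage. The idea of protecting endangered vertices in an expander comes from work on switching networks (Feldman, Friedman, and Pippenger 1988; Arora, Leighton, and Maggs 1996).

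Let $\Lambda$ act transitively on a finite set $O$, and write $|Y|$ for the proportion of $O$ that lies in $Y$. Put
$$e(Y,Z)=\frac1d\sum_{t=1}^d\bigl|\{y\in Y:s_ty\in Z\}\bigr|.$$
By (1),
$$|Y|\le1/20\ \text{ and }\ |Z|\le3|Y|\quad\text{imply}\quad e(Y,Z)\le|Y|/4.\tag{8}$$

A *packing* of $L\subset O$ assigns three indices $t$ to each $y\in L$, so that all the resulting points $s_ty$ are distinct. Let $R$ be the set of these points, so $|R|=3|L|$. A point $y\in O$ is *crowded* if $s_ty\in R$ for more than half of the indices $t\le d$. The packing is *safe for $U$* if $L$ consists exactly of $U$ and the crowded points.

**5.** *If $U\subset U'$ and $|U'|\le1/80$, then every packing safe for $U$ extends to one safe for $U'$.*

Let $L_0$ and $R_0$ belong to the given packing. Suppose that $Y$ is nonempty and disjoint from $L_0$, with $|Y|\le1/20$. Let $Z$ be the set of points $s_ty$, for $y\in Y$, that lie outside $R_0$. No point of $Y$ is crowded, so $e(Y,Z)\ge|Y|/2$. By (8), $|Z|>3|Y|$. Hall's theorem therefore extends the given packing to any $L\supset L_0$ with $|L|\le1/20$.

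Now enlarge $L$ from $L_0$ one point at a time, adding any missing point that belongs to $U'$ or is currently crowded. At each step use augmenting paths, leaving the assignments on $L_0$ untouched. Then $R$ only grows, and every point of $L\setminus U'$ remains crowded. As long as $|L|\le1/20$, (8) gives
$$(|L|-|U'|)/2\le e(L,R)\le|L|/4,$$
whence $|L|\le1/40$.

To start this induction we need $|L_0|\le1/40$. We make that bound part of the definition of safety; it holds for the empty packing, and the argument just given preserves it. Adding a point at most doubles a nonempty $L$, and a point added to an empty $L$ lies in $U'$. So the bound $1/20$ is never exceeded, each step is possible, and the process ends with a packing safe for $U'$. ∎

Choose surjections $\Lambda\to\mathrm{Alt}(J_i)$. Together they give homomorphisms $\Lambda\to G_c$. The factors of $G_c$ are pairwise nonisomorphic nonabelian simple groups, so $\Lambda$ maps onto every finite product of them. Let $S_c$ be the image of $\{s_1,\dots,s_d\}$ in $G_c$.

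**6.** *If $E$ is $c$-thin, then $E\oplus E\oplus E$ fits into $\Omega$, using only permutations in $S_c$.*

Let $H_k$ be the open normal subgroup of $G_c$ that is trivial in the first $k$ factors. Fix an orbit $G_cx$. The $H_k$-orbits within it form a finite set $O_k$ on which $\Lambda$ acts transitively, and they have equal $m^c_x$-measure. For $k'>k$, each $s_t$ carries fibers of the projection $O_{k'}\to O_k$ bijectively onto fibers. Hence a packing safe for $U\subset O_k$ lifts to one safe for the preimage of $U$.

By claim 2, $E$ is covered by increasing clopen sets $K_j(m^c_x)$ of $m^c_x$-measure at most $1/80$. Each is $H_k$-invariant for all large $k$, and so determines a subset of $O_k$. Begin with the empty packing. At stage $j$, lift the current packing to a fine enough $O_k$, and extend it by claim 5 to one safe for $K_j(m^c_x)$.

Each point of $E\cap G_cx$ receives three indices at some finite stage and keeps them thereafter. Two assignments cannot collide, since both are present at some finite stage. This gives three injections of $E\cap G_cx$ into $G_cx$ with disjoint images. The choices can be made in a Borel way across orbits.¹ ∎

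> ¹ Let $o(x)$ be the lexicographically least point of the compact set $G_cx$, a Borel function that is constant on orbits. Name the members of $O_k$ by elements $g$ of the finite group $G_c/H_k$, via $g\mapsto H_kg\,o(x)$. Whether two names agree, whether the named set lies in a given clopen set, and whether it contains $x$ are Borel conditions on $x$, since $H_k$ is compact. At each stage take the least adequate $k$ and the first admissible packing in a fixed enumeration. Each choice then depends on finitely many discrete Borel data that are constant on the orbit.

**7.** *If $N\subset X$ is null, then $N\oplus X\oplus X$ fits into $X\oplus X$, and $N\lesssim\emptyset$ in every symmetric ranking.*

Let $F\subset X$ be the union of the translates of $N$ under the countable group generated by $S_0\cup S_1$. It is null. Split it by claim 4 into a $0$-thin $F_0$ and a $1$-thin $F_1$. Since $F$ is invariant under $S_c$, claim 6 fits three copies of $F_c$ into $F$ itself. So three copies of $F$ fit into two. Leaving two copies of $X\setminus F$ unmoved, we obtain the first assertion.

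For the second, let $U_1,U_2,U_3\subset F$ be the disjoint copies of $F_0$, and let $V_1,V_2,V_3\subset F$ be those of $F_1$. By claim 1,
$$U_2\cup U_3\ \lesssim\ F\setminus U_1\ \lesssim\ F_1\ \approx\ V_2\ \lesssim\ F\setminus V_1\ \lesssim\ F_0\ \approx\ U_2.$$
R3 yields $U_3\lesssim\emptyset$. Hence $F_1\lesssim F_0\lesssim\emptyset$, and the sum rule gives $N\lesssim F\lesssim\emptyset$. ∎

## 6. Room to Spare.

Having earned the right to neglect null events, we can turn to general comparisons. Assume condition I, and put $P=A\setminus B$ and $M=B\setminus A$. Every chance law satisfies $\theta(P)\le\theta(M)$, and hence $\theta(P)\le1/2$.

Make $X$ into a graph by joining $x$ to each $u_tx\ne x$. Let $X'$ be the set of points that are not isolated. By (1), an ergodic law on $X$ gives $X'$ probability zero or one. If the probability is zero, $T$ is the identity on $L^2(\theta)$, so $\theta$ is a point mass and $\theta(P)=0$. Thus $P\setminus X'$ is null.

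By (D), there is a Borel set $W\subset X'$ that is maximal subject to its points being at distance greater than $2$ from one another. Every point of $X'$ is within distance $2$ of $W$. Sending each point of $W$ to its first neighbor fits $W$ into its complement, so $\theta(W)\le1/2$ for every chance law.

The next step is the augmenting-path argument of Lyons and Nazarov (2011), as used by Grabowski, Máthé, and Pikhurko (2016). What matters here is that one Borel construction serves all chance laws at once. We extend each $\theta$ to $X\oplus X$ by summing over the copies.

**8.** *Let $Y,Z\subset X'\oplus X'$ be Borel, each containing $W\times\{1\}$ or $W\times\{2\}$. Suppose that $\theta(Y)\le\theta(Z)$ for every ergodic law with $\theta(X')=1$. Then $Y$, less a set with null projection to $X$, fits into $Z$. The permutations used are words in the $u_t$ of length bounded by an absolute constant.*

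Join $y\in Y$ to $z\in Z$ if their projections are within distance $n+2$, where $n$ is to be chosen. Fix an ergodic $\theta$ with $\theta(X')=1$, and put $\sigma=20^{-n}$.

Let $V\subset X'$ be Borel, with $n$-neighborhood $V^+$. Then $\langle T^n1_V,1_{V^+}\rangle=\theta(V)$, so (1) gives
$$\theta(V^+)\ge\min\{1/2,\ \theta(V)/(4\sigma^2)\}.$$
Let $D$ be the number of words of length two in the $u_t$. The points of $W$ within distance $2$ of $V^+$ form a set of measure at least $\theta(V^+)/D$, because $D$ translates of that set cover $V^+$. Also, projecting a subset of $X'\oplus X'$ to $X'$ at most halves its measure.

Put $\alpha=1/(2D)$. We may therefore choose $n$, depending only on $D$, so that:

- a Borel set of measure $v$ on either side has a set of neighbors of measure at least $\min\{\alpha,2v\}$;
- any two Borel sets of measure at least $\alpha$, on opposite sides, are joined by an edge. (This follows from (1) once $\sigma<\alpha/2$.)

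Consider a Borel matching with no augmenting path of length at most $4t+1$. Let $Y_0$ and $Z_0$ be its unmatched sets. The matching preserves measure, so $\theta(Z_0)\ge\theta(Y_0)$. For $i<t$, let $Y_{i+1}$ consist of the partners of the neighbors of $Y_i$, and define $Z_{i+1}$ likewise. All these neighbors have partners, since otherwise there would be a short augmenting path.

Both $Y_t$ and $Z_t$ thus have measure at least $\min\{\alpha,2^t\theta(Y_0)\}$. An edge between them would yield an augmenting path of length at most $4t+1$. Hence $\theta(Y_0)<2^{-t}$.

Now take the sequence of matchings supplied by (D), which does not depend on $\theta$. We have shown that the unmatched part of $Y$ shrinks exponentially in measure. Each path flipped in forming the $t$th matching uses up one unmatched point of $Y$ and changes the partners of at most $t$ points of $Y$. So the measures of the sets on which partners change are summable.

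By the Borel–Cantelli lemma, $\theta$-almost every point of $Y$ eventually has a fixed partner. The eventual partners define a rearrangement. The projection of the set where it is undefined has probability zero under every ergodic law, and so is null. ∎

**9.** *Condition I implies II and III.*

Put $Y=(P\cap X')\oplus W$. Apply claim 8 twice, with $Z=(M\cap X')\oplus W$ and with $Z=X'$. The second application is legitimate because $\theta(Y)\le1$. Call the resulting rearrangements $\kappa$ and $\iota$.

Project the two exceptional sets to $X'$, saturate under the group generated by the $u_t$, and add $P\setminus X'$. The result is a null event $N$. Put $P^*=P\setminus N$ and $W^*=W\setminus N$. We now have everywhere-defined rearrangements
$$\kappa:P^*\oplus W^*\to M\oplus W^*,\qquad \iota:P^*\oplus W^*\to X.$$

For III, claim 7 fits $A\oplus X\oplus X$ into $(A\setminus N)\oplus X\oplus X$. The latter fits into $B\oplus X\oplus X$, by $\kappa$ on $P^*\oplus W^*$ and the identity elsewhere.

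For II, let $V\subset X$ be the image of $\iota$. It is partitioned in two ways. By origin, it consists of a part $V_P\approx P^*$ and a part $V_W\approx W^*$. By destination under $\kappa\iota^{-1}$, it consists of a part $V'_M\lesssim M$ and a part $V'_W\lesssim W^*$. Thus $V'_W\lesssim V_W$, and the complement rule gives
$$P^*\ \approx\ V\setminus V_W\ \lesssim\ V\setminus V'_W\ =\ V'_M\ \lesssim\ M.$$
By claim 7, $P\cap N\lesssim\emptyset$. So $P\lesssim M$ by the sum rule, and $A\lesssim B$ by R3.

Every permutation used is a word of bounded length in $S_0$, $S_1$, and the $u_t$, none of which depends on $X$, $A$, or $B$. Taking $S$ to be the set of all such words completes the proof of the theorem. ∎

## 7. Orgulity Again.

Take any method of inquiry whose failure is an event in a $\Sigma$-space. The theorem says that R1–R4 require certainty of success exactly when the method succeeds almost surely under every chance law. Laplace's rule meets this condition, by de Finetti's theorem and the strong law of large numbers. This establishes item c. So does the method of estimating the limiting edge density of an infinite graph from its observed part, by reverse martingale convergence. In both cases failure is typical, and a fully symmetric agent cannot give it even infinitesimal credence.

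For real-valued credences, the theorem also locates exactly where countable additivity can fail.

**10.** *Every invariant finitely additive probability $\mu$ on the events of a $\Sigma$-space $X$ has the form $\mu(A)=\int\theta(A)\,d\nu(\theta)$, for a unique finitely additive Borel probability $\nu$ on the space of ergodic chance laws on $X$.*

Such laws exist by remark 2. Let $Q(x)$ be the law given by the limits of $C(x,\emptyset\mid\{1,\dots,n\})$, if these define an ergodic law on $X$, and a fixed ergodic law otherwise. Then $Q$ is Borel. Reverse martingale convergence and the density of the finite permutations in $\Sigma$ show that $Q=\theta$ almost surely under each ergodic $\theta$.

Let $\lambda$ be product Lebesgue measure on $[0,1]^{\mathbb N}$, and let $U$ be the set of equidistributed sequences. In $X\times[0,1]^{\mathbb N}$, consider the events
$$A\times U\qquad\text{and}\qquad\{(x,y):y\in U,\ y_1\le Q(x)(A)\}.$$
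An ergodic law on the product has an ergodic first marginal $\theta$ and an i.i.d. second marginal. It gives both events probability $\theta(A)$ if the second marginal is $\lambda$, and probability zero otherwise. So all chance laws on the product give them equal probability.

By the theorem, so does the invariant finitely additive probability $E\mapsto\int\lambda(E_x)\,d\mu(x)$. That is, $\mu(A)=\int Q(x)(A)\,d\mu(x)$. Let $\nu$ be the distribution of $Q$ under $\mu$. Evaluating any representation on events of the form $Q^{-1}(H)$ proves uniqueness. ∎

Two reactions deserve comment.

i) One might respond by weakening R4, and this does work. By the Baire category theorem, the clopen sets of binary sequences embed in the algebra of Borel sets modulo meagre sets. Extend Laplace's probabilities to that algebra by the Hahn–Banach theorem. Average the extension over the permutations of the first $n$ tosses, and take a limit along a free ultrafilter. The result is invariant under finite permutations, makes Laplace's forecasts, and gives every meagre set probability zero. This proves item b.

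But such an agent must deny, for some event and some member of the fixed finite set $S$, that relabeling leaves the event equally likely. The same goes for an imprecise agent who admits any doubt here. That may be reasonable where order is thought to matter, as in Belot's problem of detecting periodicity, and the theorem says nothing against it. Where order is judged wholly irrelevant, giving up countable additivity, precision, and real values will not help.

ii) One might instead conclude that symmetry restores all the certainties Belot objects to. It does not. With infinitely many possible outcomes, Freedman (1965) showed that for a typical prior $\Pi$ there is a dense set of chance hypotheses under which the posteriors almost surely fail to converge to the truth. Choose finitely supported priors on that set converging weakly to $\Pi$, and take the ultrafilter limit of the corresponding laws on sequences. This credence is finitely additive and fully symmetric. It agrees with $\Pi$ about every event concerning finitely many trials. And it gives probability one to the event that the posteriors fail to converge to the limiting frequencies.

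Part of Belot's complaint was that Bayesians must be as sure of success in Freedman's problem as in the problem of the coin. An agent who keeps symmetry and drops countable additivity can distinguish the two. Her axioms permit doubt about a method whenever some chance law gives it a positive probability of failing, and they forbid doubt whenever none does.
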